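# Bounded and Doubly Robust Estimation with Joint Improved Local Efficiency

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that the mean outcomes under $J\ge2$ treatments are to be estimated. Tan (2010) listed six criteria for a joint estimator and met five of them. The remaining one, joint improved local efficiency, applies when the propensity score model is correct. It asks the estimator to match every member of a possibly wrong outcome model, for all linear combinations of the means at once. We construct an estimator that meets all six criteria. We assume smooth working models with compact parameter sets, positivity, moment conditions and the usual expansions of the fitted parameters. The estimator adds at most $6J$ control variates, chosen on a small pilot sample, whatever the dimension or nonlinearity of the outcome model. The construction rests on a new theorem about projections. Its order in $J$ is optimal, since $2J-1$ members of the model can be necessary. For known propensity scores and bounded outcomes, we also give an unbiased estimator that satisfies the efficiency inequality in finite samples, with error $O(n^{-1}\log n)$.

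*Some key words:* Causal inference; Control variate; Double robustness; Improved local efficiency; Loewner order; Volumetric spanner.

## 1. INTRODUCTION

Suppose that several treatments are compared using data with no unmeasured confounding. A doubly robust estimator combines working models for the outcome regression and the propensity score, and needs only one of them to be correct (Robins et al., 1994). If only the propensity score model is correct, the variance depends on how the outcome model is fitted. For a single mean, Rubin & van der Laan (2008), Tan (2008) and Cao et al. (2009) chose the fit to minimize this variance. The resulting property is called improved local efficiency. Tan (2010) combined it with double robustness, intrinsic efficiency and sample boundedness.

For a vector of means, the best fit depends on the linear combination of interest, and there need be no smallest variance matrix. Tan (2010, Section 5·2) noted that none of the estimators in that paper is jointly improved-locally efficient. The closest later result known to us is that of Rotnitzky et al. (2012), whose guarantee covers finitely many scalar functions of the parameter, specified in advance. Another route is to estimate the regression nonparametrically and reach the semiparametric variance bound (e.g., Chan et al., 2016; Chernozhukov et al., 2018; Han & Ding, 2026). Such results require the regression to be approximated consistently, by a fit of growing complexity.

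We show that a fixed number of fits is enough for all linear combinations. Among any finite collection of control variates, however correlated, at most $6J$ together do as well as each single one, in every direction. This leads to an estimator with all six joint properties. Its guarantee holds along sequences of distributions, with no smoothness condition on the true regression and no uniqueness condition on the variance-minimizing fits. We also show that the order $J$ cannot be reduced, and give a finite-sample result for known propensity scores.

## 2. CAUSAL INFERENCE PROBLEMS

### 2·1. *Setup*

We observe $n$ independent copies of $(X,T,Y)$, with covariates $X$, treatment $T\in\mathcal T=\{0,\ldots,J-1\}$ and outcome $Y=Y_T$. Each potential outcome $Y_t$ is independent of $R_t=1\{T=t\}$ given $X$. Write $\pi(t,X)=P(T=t\mid X)$ and $m(t,X)=E(Y\mid T=t,X)$. The target is the vector $\mu$ with components $\mu_t=E(Y_t)$.

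Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, or the size of a set. We write $V\preceq V'$ if $V'-V$ is positive semidefinite.

### 2·2. *Models*

The working models are

$$m(t,x)=m(t,x;\alpha),\quad \alpha\in\mathcal A,\tag{1}$$

$$\pi(t,x)=\pi(t,x;\gamma),\quad \gamma\in\mathcal G.\tag{2}$$

Model (1) may be nonlinear and may share parameters between treatments. With $\theta=(\alpha,\gamma)$, define $J$-vectors $\eta,\rho,\phi$ by

$$\eta_t(\gamma)=\frac{R_tY}{\pi(t,X;\gamma)},\quad \rho_t(\theta)=\frac{R_t\{Y-m(t,X;\alpha)\}}{\pi(t,X;\gamma)},\quad \phi_t(\theta)=m(t,X;\alpha)+\rho_t(\theta).$$

Let $\zeta(\theta)$ be the vector that stacks

$$\frac{R_t}{\pi(t,X;\gamma)}-1,\qquad \left\{\frac{R_t}{\pi(t,X;\gamma)}-1\right\}m(t,X;\alpha)\quad(t\in\mathcal T),\qquad s(\gamma)=\frac{\partial\log\pi(T,X;\gamma)}{\partial\gamma}.$$

Its second block is $\eta-\phi$. If model (2) holds with true value $\gamma^*$, then $\zeta(\alpha,\gamma^*)$ has mean zero given $X$, and its linear combinations serve as control variates. In that case, for a matrix $\beta$ with $J$ columns, put

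$$\Sigma(\alpha,\beta)=\operatorname{var}\{\eta(\gamma^*)-\beta^{\mathrm T}\zeta(\alpha,\gamma^*)\},\qquad \Sigma(\alpha)=\operatorname{var}\{\phi(\alpha,\gamma^*)\}.$$

### 2·3. *Existing estimators and criteria*

The augmented inverse-probability-weighted estimator with the true propensity score and a fixed $\alpha$ has asymptotic variance $\Sigma(\alpha)$, a special case of $\Sigma(\alpha,\beta)$. Rescaling the augmentation, adding intercepts or estimating $\gamma$ by maximum likelihood only changes $\beta$. The calibrated likelihood estimator of Tan (2010) attains the minimum over $\beta$ at one value of $\alpha$, namely the limit $\alpha^*$ of its own fit.

The joint criteria of Tan (2010) are as follows.

- (a) Double robustness: consistency under either model.
- (b) Local efficiency: attainment of the semiparametric variance bound when both models hold.
- (c) Improved local efficiency: under model (2), asymptotic variance at most $\Sigma(\alpha)$ for every $\alpha$.
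- (d) Intrinsic efficiency: under model (2), asymptotic variance at most that of every augmented estimator using the maximum likelihood propensity score and affine functions of the fitted regressions.
- (e) Population boundedness: each component lies in the range of possible outcomes.
- (f) Sample boundedness: component $t$ lies in the range of $\{Y_i:T_i=t\}$.

Criterion (f) implies (e). Both (c) and (d) follow if the asymptotic variance $V$ satisfies

$$V\preceq\Sigma(\alpha,\beta)\quad\text{for all }\alpha\text{ and }\beta.\tag{3}$$

If the members of model (1) span a finite-dimensional space, then (3) can be obtained by using a basis of that space, as in Tan (2010, Section 4·1). For a nonlinear model the span is generally infinite-dimensional.

## 3. PROPOSED APPROACH

### 3·1. *Summary*

We aim at the stronger property (3). We keep the control variates $\zeta$ at the usual fit and append at most $6J$ scalar ones, taken from other members of model (1). They enter through the weights attached to outcome residuals, which preserves double robustness. All proofs are in the Appendix.

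### 3·2. *Selection of control variates*

For vectors $e_u$ in a Hilbert space, let $\Pi_S$ be the orthogonal projection onto the span of $\{e_u:u\in S\}$.

**THEOREM 1.** *Let $\mathcal H$ be a real Hilbert space, $A:\mathbb R^J\to\mathcal H$ a linear map, and $\{e_u:u\in\mathcal U\}$ a finite family in $\mathcal H$. There is a set $S\subset\mathcal U$ with $|S|\le6J$ such that*

$$\|Ac-\Pi_SAc\|\le\|Ac-\tau e_u\|\qquad(c\in\mathbb R^J,\ u\in\mathcal U,\ \tau\in\mathbb R).\tag{4}$$

*The number $6J$ cannot be replaced by a number smaller than $2J-1$.*

In our application $Ac$ is the inverse-weighted outcome $c^{\mathrm T}\eta$, and the $e_u$ are candidate control variates. The best candidate changes with $c$, and arbitrarily many candidates can each be best for some $c$. Nevertheless, (4) has no error term, and the bound on $|S|$ does not involve $|\mathcal U|$.

### 3·3. *Doubly robust estimator*

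Set aside a pilot sample of size $n_0$, where $n_0\to\infty$ and $n_0/n\to0$, and put $\delta=n_0^{-1/4}$. Let $\tilde E_0$ and $\tilde E$ denote averages over the pilot sample and the remaining sample. Let $\tilde\gamma$ be a pilot estimator of $\gamma$. Let $\hat\theta=(\hat\alpha,\hat\gamma)$ be computed from the remaining sample, for example by quasi-likelihood and maximum likelihood.

Let $\mathcal U$ be the product of a finite $\delta$-net of $\mathcal A$ and a finite $\delta$-net of the unit sphere in the space of $\zeta$. For $u=(\alpha_u,a_u)\in\mathcal U$, put $d_u(\gamma)=a_u^{\mathrm T}\zeta(\alpha_u,\gamma)$.

*Step 1.* Take the first set $S\subset\mathcal U$, in a fixed ordering, such that $|S|\le6J$ and, for all $c,u,\tau$,

$$\min_{\kappa}\left[\tilde E_0\Big\{c^{\mathrm T}\eta(\tilde\gamma)-\sum_{v\in S}\kappa_vd_v(\tilde\gamma)\Big\}^2+\delta|\kappa|^2\right]\le\tilde E_0\{c^{\mathrm T}\eta(\tilde\gamma)-\tau d_u(\tilde\gamma)\}^2+\delta\tau^2.\tag{5}$$

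Such a set exists for every sample. Indeed, apply Theorem 1 in the direct sum of the pilot $L_2$ space and $\mathbb R^{\mathcal U}$. Take $Ac=(c^{\mathrm T}\eta,0)$ and $e_u=(d_u,\delta^{1/2}1_u)$, where $1_u$ is a coordinate vector.

*Step 2.* Let $\xi(\theta)$ stack $\zeta(\theta)$ and $d_v(\gamma)$, $v\in S$. With hats denoting evaluation at $\hat\theta$, compute

$$\hat\lambda=\{\tilde E(\hat\xi\hat\xi^{\mathrm T})+\delta I\}^{-1}\tilde E(\hat\xi),\qquad \tilde\mu_t=\tilde E\{m(t,X;\hat\alpha)+(1-\hat\lambda^{\mathrm T}\hat\xi)\hat\rho_t\}.$$

Apart from the ridge term and the added control variates, $1-\hat\lambda^{\mathrm T}\hat\xi$ is a linearized form of the likelihood reweighting of Tan (2006, 2010).

*Step 3.* Let $\hat\mu_t$ be the point nearest to $\tilde\mu_t$ in the interval spanned by $\{Y_i:T_i=t\}$. If that set is empty, put $\hat\mu_t=\tilde\mu_t$.

We allow the distribution of the data to change with $n$. The models, $J$ and the constant $K$ below are fixed.

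*Condition 1.* The sets $\mathcal A$ and $\mathcal G$ are compact convex subsets of Euclidean spaces. The functions $m(t,x;\alpha)$ and $\pi(t,x;\gamma)$, and their parameter derivatives up to order three, are bounded by $K$. Moreover,

$$\pi(t,x;\gamma)\ge K^{-1},\quad\pi(t,X)\ge K^{-1},\quad E(Y^4\mid T,X)\le K,\quad E\{\operatorname{var}(Y\mid T=t,X)\}\ge K^{-1}.$$

*Condition 2.* The parameter estimators take values in the parameter sets. For some $\theta^*=(\alpha^*,\gamma^*)\in\mathcal A\times\mathcal G$,

$$\hat\theta-\theta^*=\tilde E(\iota)+o_p(n^{-1/2}),\qquad\tilde\gamma-\gamma^*=O_p(n_0^{-1/2}),$$

where the influence function $\iota$ satisfies $E(\iota)=0$ and $E|\iota|^4\le K$. If model (1) is correct, $\alpha^*$ is its true value. If model (2) is correct, $\gamma^*$ is its true value and the $\gamma$-component of $\iota$ is $\{E(ss^{\mathrm T})\}^{-1}s$, with $s=s(\gamma^*)$.

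**THEOREM 2.** *The estimator $\hat\mu$ is sample-bounded whenever every treatment is observed. Suppose that Conditions 1–2 hold.*

*(i) If model (1) or model (2) is correct, then*

$$\hat\mu-\mu=\tilde E(\psi_n)+o_p(n^{-1/2}).$$

*Given the pilot sample, $\psi_n$ is a fixed function of $(X,T,Y)$ with mean zero and uniformly bounded variance $V_n$. If $V_n^{-1}=O_p(1)$, then $n^{1/2}V_n^{-1/2}(\hat\mu-\mu)\to N(0,I)$ in distribution.*

*(ii) If both models are correct, then $\psi_n$ is the efficient influence function $\phi(\theta^*)-\mu$.*

*(iii) If model (2) is correct, then there is $\Delta_n=O_p(n_0^{-1/4})$ such that, simultaneously for all $\alpha\in\mathcal A$ and all $\beta$,*

$$K^{-1}I\preceq V_n\preceq\Sigma(\alpha,\beta)+\Delta_n(1+|\beta|^2)I.\tag{6}$$

Thus $\hat\mu$ meets criteria (a)–(f). The selected set need not stabilize, so $V_n$ need not converge, and (c) and (d) hold in the sense of (6). For a fixed distribution, every limit of $V_n$ in probability along a subsequence satisfies (3) exactly. Taking $\alpha$ to be the limit of any fit in $\mathcal A$ shows that, under model (2), $\hat\mu$ is asymptotically no less efficient than the calibrated likelihood estimator based on that fit.

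Since sequences of distributions are allowed, the conclusions are uniform over any family on which Conditions 1–2 hold uniformly. The Appendix gives an estimator of $V_n$ that is consistent under either model.

## 4. EXTENSIONS AND COMPARISONS

### 4·1. *Number of fitted regressions*

The estimator $\hat\mu$ involves at most $6J+1$ values of $\alpha$. This order is necessary, even if each value contributes its whole vector of control variates.

**THEOREM 3.** *For every $J\ge2$ there are models and a distribution satisfying Condition 1, with model (2) correct, and a constant $\Delta>0$, with the following property. For any $\alpha_1,\ldots,\alpha_{2J-2}\in\mathcal A$ and any matrices $\beta_j$, there are $\alpha\in\mathcal A$ and a unit vector $c$ such that*

$$\operatorname{var}\Big[c^{\mathrm T}\Big\{\eta(\gamma^*)-\sum_{j=1}^{2J-2}\beta_j^{\mathrm T}\zeta(\alpha_j,\gamma^*)\Big\}\Big]\ge c^{\mathrm T}\Sigma(\alpha)c+\Delta.$$

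The outcome model in this example has one scalar parameter, shared between treatments. In particular, no method of choosing a single fit can give the calibrated likelihood estimator property (c) for all models of the form (1).

### 4·2. *Known propensity scores*

In a randomized experiment, criterion (c) has a finite-sample version with a smaller error. The estimator below mixes many members of the model, and it is not sample-bounded.

Suppose that $\pi(t,X)\ge K^{-1}$ is known, that $|Y|\le1$, and that $|m(t,x;\alpha)|\le1$ for $\alpha$ in a finite set $\mathcal A_0$. Let $r$ have components $R_t/\pi(t,X)-1$, and put

$$Q(X)=E(rr^{\mathrm T}\mid X),\qquad H_\alpha(X)=\operatorname{diag}\{m(t,X;\alpha):t\in\mathcal T\}.$$

Let $\mathcal C$ be an $n^{-1}$-net of the unit sphere in $\mathbb R^J$, with $|\mathcal C|\le(3n)^J$. Start with $W_1(\alpha,c)=1$ on $\mathcal A_0\times\mathcal C$. For $i=1,\ldots,n$, let $H_i$ be the minimizer of smallest norm, over $H\in[-1,1]^{J\times J}$, of

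$$\sum_{\alpha,c}W_i(\alpha,c)\,c^{\mathrm T}\{H-H_\alpha(X_i)\}Q(X_i)\{H-H_\alpha(X_i)\}^{\mathrm T}c.\tag{7}$$

Then set $W_{i+1}=W_i\exp\{\ell_i/(36JK^2)\}$, where

$$\ell_i(\alpha,c)=\{c^{\mathrm T}(\eta_i-H_ir_i)\}^2-[c^{\mathrm T}\{\eta_i-H_\alpha(X_i)r_i\}]^2.$$

Here $\eta_i$ and $r_i$ are the vectors for unit $i$. Define $\check\mu=n^{-1}\sum_i(\eta_i-H_ir_i)$.

**THEOREM 4.** *Under the assumptions of this subsection, $\check\mu$ is unbiased and, for every $n$ and every $\alpha\in\mathcal A_0$,*

$$n\operatorname{var}(\check\mu)\preceq\Sigma(\alpha)+\frac{36JK^2\{\log|\mathcal A_0|+J\log(3n)+1\}}{n}\,I.$$

If $\mathcal A$ is compact and the model is bounded by one and uniformly Lipschitz in $\alpha$, take $\mathcal A_0$ to be a smallest $n^{-1}$-net. The inequality then holds for all $\alpha\in\mathcal A$ with error $O(n^{-1}\log n)$. The construction uses exponential weighting. The idea of letting each competitor carry its own loss function is due to Chernov & Vovk (2009).

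### 4·3. *Related work and limitations*

When the $e_u$ are orthonormal, Theorem 1 reduces to the existence of volumetric spanners of linear size. That case is known (Hazan & Karnin, 2016; Bhaskara et al., 2023). There the variance reductions from different candidates add up. Control variates from one regression model are correlated, so this additivity fails, and Theorem 1 removes the need for it.

The first part of our proof relaxes selection to ridge weights, in the spirit of the virtual noise method of Müller & Pázman (2003). The second part adapts the lower barrier argument of Batson et al. (2012), whose method was also used by Hazan & Karnin (2016).

Other recent work concerns variance under a wrong propensity score model (Lyu & Liu, 2023), or bias and inference with flexible fits (van der Laan et al., 2024; Gu et al., 2026). These questions are distinct from (3).

Our results have four limitations. Condition 1 includes boundedness assumptions that Tan (2010) does not explicitly impose. Sample boundedness comes from Step 3 rather than from positive weights. Step 1 is a finite search, with each set checked through $J\times J$ matrix inequalities, but we give no fast algorithm or numerical study. Finally, the best bound in Theorem 1 is located only between $2J-1$ and $6J$.

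## APPENDIX

### *Technical details*

**LEMMA A1.** *Let $x_u$ be finitely many linear functionals on a finite-dimensional space, and let $M=\sum_u\nu_ux_u^2$ with $\nu_u>0$. Let $F$ be a positive semidefinite quadratic form such that $F+M$ is positive definite and $\operatorname{tr}\{(F+M)^{-1}M\}<4J$. Then $M\le2F$ on the common kernel of some $6J$ or fewer of the $x_u$.*

*Proof.* Put $q=4J$ and $N_j=F+(1-j/q)M$. We construct subspaces $\mathcal V_j$, each the common kernel of at most $j$ functionals, with two properties. On $\mathcal V_j$ the form $N_j$ is positive definite, and the eigenvalues $p_i$ of $M$ relative to $N_j$ have sum less than $q$. For $j=0$ take the whole space.

If $M$ vanishes on $\mathcal V_j$, the lemma follows at once. Otherwise, since $p_i<q$, the form $N_{j+1}$ is positive definite on $\mathcal V_j$. The eigenvalues of $M$ relative to it are $p_i'=p_i/(1-p_i/q)$.

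Use coordinates on $\mathcal V_j$ in which $N_{j+1}$ is the identity, and regard each $x_u$ as a vector. Restriction to the kernel of a nonzero $x_u$ lowers the trace of $M$ by $x_u^{\mathrm T}Mx_u/|x_u|^2$. The average of this quantity, with weights proportional to $\nu_u|x_u|^2$, is

$$\frac{\sum_ip_i'^2}{\sum_ip_i'}\ \ge\ \frac{\sum_ip_ip_i'}{\sum_ip_i}\ \ge\ \frac1q\sum_ip_ip_i'\ =\ \sum_ip_i'-\sum_ip_i.$$

The first inequality is Chebyshev's association inequality with weights $p_i$, since $p_i'$ and $(1-p_i/q)^{-1}$ both increase with $p_i$. Hence some choice of $u$ gives a subspace $\mathcal V_{j+1}$ on which the trace is at most $\sum_ip_i<q$. Finally, $N_{6J}=F-M/2$. □

*Proof of Theorem 1.* We may suppose that $\mathcal H$ is a Euclidean space. Put $b_u=A^{\mathrm T}e_u$ and fix $\epsilon>0$.

*Choice of weights.* For weights $\nu_u\ge0$, define

$$C=\sum_u\nu_ue_ue_u^{\mathrm T},\quad R=(I+C)^{-1}A,\quad P=(A^{\mathrm T}CR+\epsilon I)^{-1},\quad L=CRP,$$

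$$w_u=PR^{\mathrm T}e_u,\qquad z_u=e_u-Lb_u,\qquad\Omega=\sum_u\nu_uw_uw_u^{\mathrm T}.$$

The matrix $A^{\mathrm T}CR$ is symmetric and positive semidefinite. Thus all these quantities are continuous in $\nu$, the matrix $P$ is positive definite, and $\epsilon P\preceq I$. The definitions and the identity $A=R+CR$ give

$$\sum_u\nu_uw_ue_u^{\mathrm T}=L^{\mathrm T},\qquad\sum_u\nu_uw_ub_u^{\mathrm T}=I-\epsilon P,\tag{A1}$$

$$w_u=Pb_u-L^{\mathrm T}e_u,\qquad P=\Omega+L^{\mathrm T}L+\epsilon P^2.\tag{A2}$$

Let $g_u=b_u^{\mathrm T}w_u-\|z_u\|^2/2$. By (A2),

$$2g_u=2b_u^{\mathrm T}Pb_u-\|Lb_u\|^2-\|e_u\|^2\ \ge\ b_u^{\mathrm T}(P+\Omega)b_u-\|e_u\|^2.$$

Map each $\nu_u$ to the point of $[0,2J/\epsilon]$ nearest to $\nu_u+g_u(\nu)-\epsilon$. This is a continuous map of the cube $[0,2J/\epsilon]^{\mathcal U}$ into itself, so Brouwer's theorem gives a fixed point $\nu$.

At the fixed point, $\nu_u>0$ implies $g_u\ge\epsilon$. Taking the trace of the second identity in (A1), we obtain

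$$\frac12\sum_u\nu_u\|z_u\|^2+\epsilon\sum_u\nu_u\ \le\ \sum_u\nu_ub_u^{\mathrm T}w_u\ <\ J.\tag{A3}$$

No weight is therefore at its upper limit, and so $g_u\le\epsilon$ for every $u$. With (A2), this gives

$$\|Lb_u\|^2+2b_u^{\mathrm T}\Omega b_u\ \le\ b_u^{\mathrm T}(P+\Omega)b_u\ \le\ \|e_u\|^2+2\epsilon\qquad(u\in\mathcal U).\tag{A4}$$

*Choice of the set.* For $h\in\mathcal H$, let $h^\perp$ be its component orthogonal to the range of $L$. On pairs $(y,h)\in\mathbb R^J\times\mathcal H$, define

$$x_v(y,h)=y^{\mathrm T}b_v-h^{\mathrm T}z_v,\qquad M=\sum_{v:\nu_v>0}\nu_vx_v^2,\qquad F(y,h)=\|h^\perp\|^2.$$

Pass to the quotient by the kernel of $F+M$. Both forms, and the functionals with $\nu_v>0$, are well defined there. Let $\mathcal W$ be the image of $\mathbb R^J\times\operatorname{range}(L)$. It has dimension at most $2J$, and $F$ vanishes on it.

Extend an $(F+M)$-orthonormal basis of $\mathcal W$ to one of the whole space, by adding vectors $(y_j,h_j)$. The trace in Lemma A1 is the sum of $M$ over this basis. The vectors in $\mathcal W$ contribute at most $2J$.

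Each $(y_j,h_j)$ is $M$-orthogonal to $\mathcal W$ and differs from $(0,h_j^\perp)$ by an element of $\mathcal W$. Hence

$$M(y_j,h_j)\le M(0,h_j^\perp)=\sum_v\nu_v(z_v^{\mathrm T}h_j^\perp)^2.$$

Since $F\le F+M$, the Gram matrix of the $h_j^\perp$ is at most the identity. The added vectors thus contribute at most $\sum_v\nu_v\|z_v\|^2$, which is less than $2J$ by (A3). Lemma A1 now gives a set $S$ with $|S|\le6J$ such that $M\le2F$ wherever $x_v=0$ for all $v\in S$.

*Verification.* Fix $c$, and put $h=\Pi_SAc$ and $y=c-L^{\mathrm T}h$. Then $x_v(y,h)=(Ac-h)^{\mathrm T}e_v$, which vanishes for $v\in S$. By (A1),

$$\sum_v\nu_vx_v(y,h)w_v=y-\epsilon Pc.$$

Using $2ab\le a^2/2+2b^2$, and then $M\le2F$, we find for every $u$ that

$$\begin{aligned}2y^{\mathrm T}b_u&\le\tfrac12M(y,h)+2b_u^{\mathrm T}\Omega b_u+2\epsilon b_u^{\mathrm T}Pc\\&\le\|h-Lb_u\|^2+2b_u^{\mathrm T}\Omega b_u+2\epsilon b_u^{\mathrm T}Pc.\end{aligned}$$

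Since $h^{\mathrm T}Ac=\|h\|^2$, this and (A4) give

$$\begin{aligned}\|Ac-e_u\|^2-\|Ac-h\|^2&=\|e_u\|^2-\|Lb_u\|^2+\|h-Lb_u\|^2-2y^{\mathrm T}b_u\\&\ge-2\epsilon-2\epsilon b_u^{\mathrm T}Pc.\end{aligned}$$

By the Cauchy–Schwarz inequality, (A4) and $\epsilon P\preceq I$,

$$|\epsilon b_u^{\mathrm T}Pc|\le\{\epsilon(\|e_u\|^2+2\epsilon)\}^{1/2}|c|.$$

There are finitely many sets $S$, so one of them occurs along a sequence $\epsilon\to0$. It satisfies (4) with $\tau=1$ for all $c$ and $u$. For $\tau\ne0$ replace $c$ by $c/\tau$. The case $\tau=0$ is immediate.

*Lower bound.* Let $N=2J-1$, and let $1_0,\ldots,1_{J-1}$ be the coordinate vectors of $\mathbb R^J$. Let $v_1,\ldots,v_N$ be the vectors

$$\Big(\frac JN\Big)^{1/2}1_0,\qquad\Big(\frac{J+t}{2N}\Big)^{1/2}1_t\pm\Big(\frac{J-t}{2N}\Big)^{1/2}1_{t-1}\quad(t=1,\ldots,J-1).$$

This is a sparse tight frame of the kind constructed by Casazza et al. (2011). Direct calculation gives $\sum_kv_kv_k^{\mathrm T}=I$ and $|v_k|^2=J/N>1/2$. Therefore

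$$(v_k^{\mathrm T}v_k)^2>\sum_{l\ne k}(v_l^{\mathrm T}v_k)^2\qquad(k=1,\ldots,N).\tag{A5}$$

Take orthonormal $e_1,\ldots,e_N$ and $Ac=\sum_k(v_k^{\mathrm T}c)e_k$. If $k\notin S$, then (A5) contradicts (4) at $c=v_k$, $u=k$ and $\tau=|v_k|^2$. □

*Proof of Theorem 2.* Sample boundedness is immediate from Step 3. Below, expectations hold the pilot sample fixed, and functions without arguments are evaluated at $\theta^*$. The letter $K'$ denotes constants depending only on the models, $J$ and $K$. By passing to subsequences, we may assume that the same model is correct for all $n$.

*Expansion.* Put $G=E(\xi\xi^{\mathrm T})+\delta I$, $\lambda=G^{-1}E(\xi)$ and $B=G^{-1}E(\xi\rho^{\mathrm T})$. Let $\hat B$ be the sample version of $B$ at $\hat\theta$. Then

$$\tilde\mu=\tilde E(\hat\phi)-\hat B^{\mathrm T}\tilde E(\hat\xi)=\tilde E(\hat\phi)-\tilde E(\hat\rho\hat\xi^{\mathrm T})\hat\lambda.\tag{A6}$$

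Whatever $S$ is, $\xi$ has bounded dimension and is bounded together with its first two derivatives. The sample moments $\tilde E(\hat\xi)$, $\tilde E(\hat\xi\hat\xi^{\mathrm T})$ and $\tilde E(\hat\xi\hat\rho^{\mathrm T})$ are thus within $O_p(n^{-1/2})$ of their population versions. Both inverse matrices have operator norm at most $\delta^{-1}$, so

$$|\hat B-B|+|\hat\lambda-\lambda|=O_p(n^{-1/2}\delta^{-2})=O_p\{(n_0/n)^{1/2}\}=o_p(1).\tag{A7}$$

Under model (2), $E(\xi)=0$ and $\lambda=0$, and we use the first form in (A6). Under model (1), $E(\xi\rho^{\mathrm T})=0$ and $B=0$, and we use the second. In both cases (A7) gives

$$\tilde\mu=\tilde E\{\chi(\hat\theta)\}+o_p(n^{-1/2}),\qquad\chi(\theta)=\phi(\theta)-B^{\mathrm T}\xi(\theta)-\{\lambda^{\mathrm T}\xi(\theta)\}\rho(\theta),$$

and $E(\chi)=\mu$.

The vector $\lambda$ and the columns $B_t$ are ridge regression coefficients. Comparing them with zero gives

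$$E(1-\lambda^{\mathrm T}\xi)^2+\delta|\lambda|^2\le1,\qquad E(\rho_t-B_t^{\mathrm T}\xi)^2+\delta|B_t|^2\le E(\rho_t^2).$$

Hence $\lambda^{\mathrm T}\xi$ and $B^{\mathrm T}\xi$ have bounded second moments and are bounded pointwise by $K'\delta^{-1/2}$. The conditional moment bound on $Y$ then gives $E|\chi|^2\le K'$ and $E|\chi|^4\le K'/\delta$.

The first two derivatives of $\chi$ are bounded by $K'\delta^{-1/2}(1+|Y|)$. With $D=E(\partial\chi/\partial\theta^{\mathrm T})$, a Taylor expansion yields

$$\tilde E\{\chi(\hat\theta)\}=\tilde E(\chi)+D(\hat\theta-\theta^*)+O_p(n^{-1}\delta^{-1/2}).$$

We check that $D$ is bounded. Under model (2), $\chi(\alpha,\gamma)$ has mean $\mu$ whenever treatment is assigned according to $\pi(\cdot\,;\gamma)$, the other conditional distributions being unchanged. Differentiating this identity shows that

$$D_\alpha=0,\qquad D_\gamma=-E(\chi s^{\mathrm T}).$$

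Under model (1), terms containing the factor $Y-m(T,X)$ have mean zero. Thus $D_\gamma=0$, and row $t$ of $D_\alpha$ is

$$E\left[\left\{1-\frac{(1-\lambda^{\mathrm T}\xi)R_t}{\pi(t,X;\gamma^*)}\right\}\frac{\partial m(t,X;\alpha^*)}{\partial\alpha^{\mathrm T}}\right].$$

In both cases $D$ is bounded by the second-moment bounds above.

The expansion in (i) therefore holds for $\tilde\mu$, with $\psi_n=\chi-\mu+D\iota$. Since $E|\psi_n|^4\le K'/\delta=o(n)$, Lyapunov's theorem, applied given the pilot sample, gives the normal limit. If both models are correct, then $B$, $\lambda$ and $D$ all vanish, which proves (ii).

*Effect of Step 3.* The variable $Y_t-\mu_t$ has mean zero, variance at least $K^{-1}$ and bounded fourth moment. By Hölder's inequality, its positive and negative parts have means bounded away from zero. By the Cauchy–Schwarz inequality, each part exceeds some fixed $a>0$ with probability bounded away from zero.

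Since $\pi(t,X)\ge K^{-1}$, the observed range for treatment $t$ contains $[\mu_t-a,\mu_t+a]$ with probability tending to one. Hence $P(\hat\mu=\tilde\mu)\to1$, which completes (i).

*Efficiency.* Suppose that model (2) holds. Then $\psi_n$ is the efficient influence function plus a function of $(T,X)$ with mean zero given $X$. These two terms are orthogonal, so Condition 1 gives $V_n\succeq K^{-1}I$. Also, $\psi_n$ is the residual of $\chi-\mu$ after projection on $s$, so $V_n\preceq\operatorname{var}(\chi)$.

Fix a unit vector $c$, and let $\kappa$ attain the minimum in (5). Because $E(\xi\mid X)=0$, we have $E(\xi\rho^{\mathrm T})=\operatorname{cov}(\xi,\phi)$. Thus $Bc$ minimizes $\operatorname{var}(c^{\mathrm T}\phi-b^{\mathrm T}\xi)+\delta|b|^2$ over $b$. Compare it with the vector equal to $-c$ on the block $\eta-\phi$, to $\kappa$ on the selected variates, and to zero elsewhere. This gives

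$$c^{\mathrm T}V_nc\le E\Big(c^{\mathrm T}\eta-\sum_{v\in S}\kappa_vd_v\Big)^2+\delta|\kappa|^2+\delta-(c^{\mathrm T}\mu)^2.\tag{A8}$$

Consider the products of two components of $\{\eta(\gamma),\zeta(\alpha,\gamma),\zeta(\alpha',\gamma)\}$. They are indexed by a compact Euclidean set, with envelope and Lipschitz constant $K'(1+Y^2)$. For such a class, the expected supremum of $|\tilde E_0-E|$ is at most $K'n_0^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Replacing $\tilde\gamma$ by $\gamma^*$ costs $O_p(n_0^{-1/2})$. Hence all pilot inner products among the $\eta_t$ and the $d_u$ are uniformly within $O_p(\delta^2)$ of their population values.

Comparison with zero in (5) gives $\delta|\kappa|^2\le\tilde E_0|\eta(\tilde\gamma)|^2=O_p(1)$. Since $|S|\le6J$, the sum of the first two terms in (A8) is within $O_p(\delta)$ of the left side of (5), uniformly in $c$.

Given $\alpha$ and $\beta$, write $\beta c=\tau a$ with $|a|=1$ and $0\le\tau\le|\beta|$. Choose $u\in\mathcal U$ such that $|d_u-a^{\mathrm T}\zeta(\alpha,\gamma^*)|\le K'\delta$. The right side of (5) is then at most

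$$E\{c^{\mathrm T}\eta-c^{\mathrm T}\beta^{\mathrm T}\zeta(\alpha,\gamma^*)\}^2+O_p(\delta)(1+|\beta|^2),$$

with the $O_p$ term free of $c$, $\alpha$ and $\beta$. Substitution in (A8) proves (6). □

*Variance estimation.* In the setting of Theorem 2(i), suppose that $\tilde E|\hat\iota-\iota|^2=o_p(1)$ for an estimated influence function $\hat\iota$. Form $\hat\chi$ and its average derivative $\hat D$ using $(\hat\theta,\hat B,\hat\lambda)$. Let $\hat V$ be the sample variance of $\hat\chi+\hat D\hat\iota$.

By (A7) and the derivative bounds, $\hat D-D=o_p(1)$ and $\tilde E|\hat\chi-\chi|^2=o_p(1)$. The fourth-moment bound gives $\tilde E(\psi_n\psi_n^{\mathrm T})-V_n=O_p\{(n\delta)^{-1/2}\}$. Hence $\hat V-V_n=o_p(1)$.

*Proof of Theorem 3.* Use the vectors $v_1,\ldots,v_N$ of (A5). Each $v_k$ is supported within a pair of treatments $\{t_k,t_k'\}$. Let $X=(Z,U)$ be uniform on $\{1,\ldots,N\}\times\{-1,1\}$.

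When $Z=k$, give each treatment outside the pair a small probability $p>0$, and divide the remainder equally within the pair. Let model (2) be the multinomial logit model saturated in $Z$, restricted to a closed ball around the true value. On $\{Z=k\}$, put

$$m(t_k,X)=Uv_{k,t_k},\qquad m(t_k',X)=-Uv_{k,t_k'},$$

and let the other regressions be zero. Let $Y_t$ be $m(t,X)$ plus independent standard normal noise. Model (1) is

$$m(t,X;\alpha)=f(\alpha-Z)\,m(t,X),\qquad\alpha\in[1,N],$$

where $f$ is smooth, is supported in $(-1/2,1/2)$, and has $f(0)=1$. Condition 1 holds.

For a unit vector $c$, put

$$a^*=\sum_tc_t\{R_t/\pi(t,X)-1\}m(t,X),\qquad q_k(c)=E[a^{*2}1\{Z=k\}].$$

For any square-integrable $a(T,X)$ with mean zero given $X$, orthogonality gives

$$\operatorname{var}(c^{\mathrm T}\eta-a)=\operatorname{var}(c^{\mathrm T}\eta-a^*)+E(a-a^*)^2.$$

For the augmented estimator with $\alpha=k$, the last term is $\sum_{l\ne k}q_l(c)$.

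Each $\alpha_j$ gives a nonzero regression in at most one stratum. Thus $2J-2$ values leave some stratum $k$ unused. In that stratum, any linear combination $a$ of the $\zeta(\alpha_j,\gamma^*)$ is free of $U$, whereas $a^*$ is odd in $U$. Since $U$ is independent of $(Z,T)$, it follows that $E(a-a^*)^2\ge q_k(c)$.

As $p\to0$, $q_l(c)\to(v_l^{\mathrm T}c)^2/N$. By (A5), for a sufficiently small fixed $p$, the difference $q_k(c)-\sum_{l\ne k}q_l(c)$ is positive at $c=v_k/|v_k|$ for every $k$. Take $\Delta$ to be the smallest of these $N$ differences. □

*Proof of Theorem 4.* We have $K\ge J$, so $|\eta-Hr|\le\Lambda=3KJ^{1/2}$ for every $H\in[-1,1]^{J\times J}$. Put $\sigma=(4\Lambda^2)^{-1}=(36JK^2)^{-1}$ and

$$y=c^{\mathrm T}(\eta_i-H_ir_i),\qquad z=c^{\mathrm T}\{H_\alpha(X_i)-H_i\}r_i.$$

Then $\ell_i=2yz-z^2$, $|\ell_i|\le\Lambda^2$ and $\ell_i^2\le4\Lambda^2z^2$. Therefore

$$\exp(\sigma\ell_i)\le1+\sigma\ell_i+\sigma^2\ell_i^2\le1+2\sigma yz.$$

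Let $H^*=\operatorname{diag}\{m(t,X_i)\}$, so that $E(\eta_ir_i^{\mathrm T}\mid X_i)=H^*Q(X_i)$. Given $X_i$ and the earlier observations, $yz$ has mean

$$c^{\mathrm T}(H^*-H_i)Q(X_i)\{H_\alpha(X_i)-H_i\}^{\mathrm T}c.$$

The matrix $H^*$ is feasible in (7). The derivative of (7) at $H_i$ in the direction $H^*-H_i$ is therefore nonnegative. This says that the $W_i$-weighted sum of the displayed means is nonpositive.

Hence $\sum_{\alpha,c}W_i(\alpha,c)$ is a supermartingale, and $E\{W_{n+1}(\alpha,c)\}\le|\mathcal A_0|(3n)^J$. By Jensen's inequality,

$$\sum_iE\{\ell_i(\alpha,c)\}\le36JK^2\{\log|\mathcal A_0|+J\log(3n)\}.$$

The vectors $\eta_i-H_ir_i-\mu$ are martingale differences. Thus $\check\mu$ is unbiased, and

$$c^{\mathrm T}\{n\operatorname{var}(\check\mu)-\Sigma(\alpha)\}c=n^{-1}\sum_iE\{\ell_i(\alpha,c)\}\qquad(c\in\mathcal C).$$

The matrix in braces has operator norm at most $\Lambda^2$. Passing from $\mathcal C$ to all unit vectors adds at most $2\Lambda^2/n=18JK^2/n$. □
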